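\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{algo}{Algorithm}
\newtheorem{exam}{Example}
\def\proof{\par\smallskip\noindent Proof. }
\def\endproof{\hfill$\Box$\par\smallskip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ob}{\overline{\Omega}}

\begin{document}

\title{Double Well Potential Function at Positive Temperature:
Equilibrium Phases and a Lee--Yang Theorem in the $n$-dimensional Real Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean-field (McKean--Vlasov) free energy of particles with an
isotropic quadratic attraction in the double well potential
$\frac12(\frac12\|w\|^2-\nu)^2+\frac12w^TDw-\psi^Tw$, $w\in\R^n$. For all data
and all temperatures, we give a necessary and sufficient condition for global
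optimality. The global minimizer is unique unless the force $\psi$ is orthogonal
to the lowest eigenspace of $D$. In that case the global minimizers form a point
or a sphere, and there is no other local minimizer. A local non-global minimizer
requires the lowest eigenspace to be a line. There is at most one when $\psi$
lies on this line, while their number for an oblique force is left open. The
main tool is that, in every dimension, the heat operator preserves the
polynomials having no zero in a Lorentz tube. This tool also yields, for every
$n$, the Lee--Yang theorem for isotropic ferromagnetic couplings on any finite
graph, both for double wells sharing a lowest eigenvector and for the classical
$n$-vector model.
\end{abstract}

{\bf Keywords}: Double well potential, Free energy, Global minimum,
Local minimizer, Lee--Yang theorem.

\section{Introduction}

Xia, Sheu, Fang and Xing \cite{XSFX} reduced the nonsingular double well
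potential problem to the minimization of
\begin{equation}\label{g}
g(w)=\frac12\left(\frac12\|w\|^2-\nu\right)^2+\frac12w^TDw-\psi^Tw,
\qquad w\in\R^n,
\end{equation}
where $D={\rm Diag}(\alpha_1,\ldots,\alpha_n)$ and
$\alpha_1\le\cdots\le\alpha_n$. We call the first coordinate axis the
\emph{easy axis}. They proved that a critical point is a global minimizer exactly
when $\frac12\|w\|^2-\nu+\alpha_1\ge0$, and that at most one further local
minimizer exists. Their work extends that of Mart\'{\i}nez \cite{Mar}; see
\cite{AZY} for later results of this kind.

In the physical models behind (\ref{g}), many wells interact and the temperature
is positive. For example, discretizing the Ginzburg--Landau functional of
\cite{Part1}, with a quadratic gradient term, leads to an energy of the form
\begin{equation}\label{GL}
H_N=\sum_{a=1}^Ng(w^a)+\frac12\sum_{a<b}J_{ab}\|w^a-w^b\|^2,\qquad J_{ab}\ge0 .
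\end{equation}
At temperature $\tau>0$, the mean-field version $J_{ab}=\kappa/N$, $\kappa>0$,
is described by the free energy
\[
\mathcal F(\rho)=\int g\rho+\frac{\kappa}{4}\iint\|w-w'\|^2\rho(w)\rho(w')
+\tau\int\rho\log\rho
\]
of a probability density $\rho$. The problem considered here is
\begin{equation}\label{G}
\min_{x\in\R^n}\Big\{G(x)=\min\{\mathcal F(\rho):\ \rho\text{ has mean }x\}\Big\}.
\end{equation}
The critical points of $G$ correspond to the stationary laws of the
McKean--Vlasov equation. Global minimizers are the equilibrium phases, and local
non-global minimizers are the metastable ones. If $\kappa\ge\nu-\alpha_1$, then
$G\to g$ as $\tau\to0$ by Laplace's method. It is thus natural to ask how much
of the classification in \cite{XSFX} holds at every temperature.

For $n=1$, the symmetric model is well understood \cite{Daw,Tug1}, largely
through the GHS inequality \cite{EMN}; see also \cite{Ale}. For $n\ge2$, there
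are results on small noise \cite{Tug2} and on local bifurcations \cite{HL}. We
know of no description of the equilibrium phases for general $D$, $\psi$ and
$\tau$. The secular equation of \cite{XSFX} is not available, because $G$ is in
general no longer a radial function plus a quadratic one.

Our approach is to locate the complex zeros of the partition function, following
Lee and Yang \cite{LY}. Their theorem was extended to scalar double wells in
\cite{SG}, and to two and three components in \cite{SF,DN,Dun}. For general $n$,
Lieb and Sokal \cite{LS} proved it when the coupling of the first components
dominates the sum of all the others. This excludes (\ref{GL}) for $n\ge3$. To
our knowledge, the case of isotropic couplings on a general graph has remained
open for $n\ge4$. Theorem \ref{thm:LY} below covers it. We take the tube domain
and the use of differential operators on zero-free polynomials from
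\cite{Dun,LS}. The new step is a maximum principle which treats the Laplacian as
a whole.

Section 2 contains the Lee--Yang theorem. In Section 3 we use it to determine
all global minimizers of (\ref{G}). Section 4 deals with local non-global
minimizers. There we fall short of \cite{XSFX} in one respect: we do not bound
their number when $\alpha_1<\alpha_2$ and $\psi$ is neither parallel nor
orthogonal to the easy axis. An algorithm and examples appear in Section 5, and
Section 6 concludes.

The following notation is used. The unit coordinate vectors are
$e_1,\ldots,e_n$, and $h_\perp=(h_2,\ldots,h_n)$. For complex vectors,
$h\cdot z=\sum_jh_jz_j$ involves no conjugation. We write $\partial_v$ for the
complex derivative along $v$, and $\Delta=\sum_j\partial_j^2$. The Lorentz tube
is
\[
\Omega=\{h\in\mathbb C^n:\ \re h_1>\|\im h_\perp\|\}.
\]
Its closure $\Ob$ is a convex cone, and $\Omega+\Ob\subset\Omega$. A polynomial
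with no zero in $\Omega$ is called \emph{stable}. The letter $\theta$ always
denotes a real unit vector orthogonal to $e_1$. When $n=1$, we set
$\alpha_2=\infty$.

\section{Characterization of a zero-free region}

We begin with a standard form of the Gauss--Lucas theorem (compare \cite{LS}).

\begin{lem}\label{lem:GL}
Let $P$ be stable, and let $e=e_1$ or $e=e_1+i\theta$. Then
$\re(\partial_eP/P)\ge0$ on $\Omega$, and $\partial_eP$ is stable or identically
zero.
\end{lem}
\proof We have $\zeta e\in\Ob$ whenever $\re\zeta\ge0$. Hence, for $h\in\Omega$,
the roots $\zeta_j$ of $P(h+\zeta e)$ have negative real parts, and
$\partial_eP(h)/P(h)=-\sum_j1/\zeta_j$ has a nonnegative real part. If this
quotient vanishes at a point of $\Omega$, the open mapping theorem forces it to
vanish identically.
\endproof

The next lemma is the reason why the dimension plays no role. At a boundary
zero, the gradient lies in a single plane containing $e_1$. The Laplacian of that
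plane factors into two first order operators, and the remaining directions obey
the usual second order condition.

\begin{lem}\label{lem:bd}
Let $n\ge2$. Let $P$ and $F$ be polynomials such that $F$ has no zero in $\Ob$,
$P(0)=0$, and $\re(P/F)\ge0$ on $\Ob$. Then $\re(\Delta P(0)/F(0))\ge0$.
\end{lem}
\proof Put $R=P/F$. If $u\in\Ob$ and $\partial_uR(0)=0$, then $\re R(su)\ge0$
for $s\ge0$ gives
\begin{equation}\label{second}
\re\frac{\partial_u^2P(0)}{F(0)}=\re\partial_u^2R(0)\ge0 .
\end{equation}
If $\nabla R(0)=0$, we add (\ref{second}) over $u=e_1,\ldots,e_n$ and are done.

Suppose that $\nabla R(0)\ne0$. The cone $\Ob$ contains $e_1$, $\pm ie_1$ and
$\pm e_j$ for $j\ge2$. Therefore $\partial_1R(0)$ is real and nonnegative, and
$\partial_jR(0)$ is purely imaginary for $j\ge2$. For a suitable $\theta$,
\[
\nabla R(0)=ae_1-ia'\theta,\qquad a,a'\ge0,\quad a+a'>0 .
\]
Let $e=e_1+i\theta$ and $\bar e=e_1-i\theta$. Then $\partial_eR(0)=a+a'$ and
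$\partial_{\bar e}\partial_e=\partial_1^2+\partial_\theta^2$. Since $R$ is not
constant, $\re R>0$ on $\Omega$, so $P$ is stable. Since
$\partial_eP(0)=(a+a')F(0)\neq0$, Lemma \ref{lem:GL} shows that $\partial_eP$ is
stable too. Apply that lemma to $\partial_eP$ and $\bar e$, and let $h\to0$. We
obtain
\[
\re\frac{(\partial_1^2+\partial_\theta^2)P(0)}{F(0)}
=(a+a')\re\frac{\partial_{\bar e}\partial_eP(0)}{\partial_eP(0)}\ge0 .
\]
Complete $e_1,\theta$ to an orthonormal basis of $\R^n$. Each added vector $u$
lies in $\Ob$ and satisfies $\partial_uR(0)=0$, so (\ref{second}) applies to it.
Adding these inequalities proves the lemma.
\endproof

For a polynomial $F$, let $F_t=e^{t\Delta/2}F$. For $t\ge0$, this means
$F_t(h)=\E F(h+\sqrt t\,\xi)$, where $\xi$ is a standard Gaussian vector in
$\R^n$.

\begin{thm}\label{thm:heat}
For every $n\ge1$, if $F$ is stable, then $F_t$ is stable for all $t\ge0$.
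\end{thm}
\proof We may assume $n\ge2$ by adding a variable on which $F$ does not depend.
Call $F$ \emph{strictly stable} if it has no zero in $\Omega-\delta e_1$ for some
$\delta>0$. It suffices to show that strict stability is preserved, since this
can be applied to $F(\cdot+\delta e_1)$ for every $\delta>0$. We need two facts
about a strictly stable $F$.

(a) \emph{The polynomials $F(h+\cdot)/F(h)$, $h\in\Ob$, have uniformly bounded
coefficients.} Indeed, they have no zero in the ball of radius $\delta/2$.
Factoring them on complex lines through $0$ shows that they are bounded by
$2^{\deg F}$ on this ball.

(b) \emph{If $|\partial_1F/F|\le Q$ on $\Ob$, where $Q>0$, then $F$ has no zero
in $\Omega-e_1/Q$.} Indeed, let $F(z)=0$ and $s=\|\im z_\perp\|-\re z_1>0$. Then
$h=z+se_1\in\Ob$. All roots of $F(h+\zeta e_1)$ have negative real parts, and one
of them is $-s$. Hence $Q\ge\re(\partial_1F(h)/F(h))\ge1/s$, that is, $s\ge1/Q$.

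Now let $F$ be strictly stable. If $F_t$ has no zero in $\Omega-\delta e_1$, then
(a), applied to $F_t(\cdot-\delta e_1/2)$, gives
$F_{t+\varepsilon}/F_t=1+O(\varepsilon)$ uniformly on $\Ob-\delta e_1/2$. So
strict stability is an open condition on $t$. Let $[0,t^*)$ be the maximal
interval on which it holds. On this interval, put
\[
r_t=\partial_1F_t/F_t,\qquad q(t)=\sup_{\Ob}|r_t| .
\]
By (a), $r_t$ and its time derivative $\dot r_t$ are bounded on $\Ob$, and
\begin{equation}\label{exp}
r_{t+\varepsilon}=r_t+\varepsilon\dot r_t+O(\varepsilon^2)
\quad\text{uniformly on }\Ob .
\end{equation}
In particular, $q$ is continuous. We claim that its upper right derivative is
nonpositive.

If $q(t)=0$, then $\partial_1F_t\equiv0$ and $q$ remains zero. Otherwise, choose
$\varepsilon_k\downarrow0$ realizing the upper right derivative, and
$h^k\in\Ob$ with
$|r_{t+\varepsilon_k}(h^k)|\ge q(t+\varepsilon_k)-\varepsilon_k^2$. Then
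$|r_t(h^k)|\to q(t)$. By (a), we may assume that $F_t(h^k+\cdot)/F_t(h^k)$
converges to a polynomial $H$ with $H(0)=1$. Since $h^k+\Omega\subset\Omega$,
Hurwitz's theorem shows that $H$ is strictly stable. Moreover,
\[
|\partial_1H/H|\le q(t)\ \text{ on }\Ob,\qquad
|c|=q(t)\ \text{ for }c=\partial_1H(0).
\]
Thus $P=H-\partial_1H/c$ satisfies $P(0)=0$ and $\re(P/H)\ge0$ on $\Ob$. Lemma
\ref{lem:bd} gives $\re\Delta P(0)\ge0$. On the other hand,
\[
\frac{\dot r_t}{r_t}(h^k)
=\frac12\left(\frac{\Delta\partial_1F_t}{\partial_1F_t}
-\frac{\Delta F_t}{F_t}\right)(h^k)\ \longrightarrow\ -\frac12\Delta P(0).
\]
Together with (\ref{exp}), this yields
\[
q(t+\varepsilon_k)\le|r_t(h^k)|
\left(1+\varepsilon_k\re\frac{\dot r_t}{r_t}(h^k)\right)+O(\varepsilon_k^2)
\le q(t)+o(\varepsilon_k),
\]
which proves the claim.

Hence $q$ is nonincreasing. By (b), with $Q=q(0)+1$, no $F_t$ with $t<t^*$
vanishes in $\Omega-e_1/Q$. If $t^*$ were finite, Hurwitz's theorem would give
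the same for the nonzero polynomial $F_{t^*}$, contrary to maximality. So
$t^*=\infty$.
\endproof

The averaging must include the direction $e_1$. For instance, averaging the stable
polynomial $(h_1+ih_2)^2$ in $h_2$ alone produces $(h_1+ih_2)^2-t$, which is not
stable.

To pass from polynomials to partition functions, call a measure on $\R^n$ a
\emph{radial well} if it is a positive multiple of either
$\exp(-c\|w\|^4+c'\|w\|^2)\,dw$, with $c>0$ and $c'\in\R$, or the uniform measure
on a sphere centered at $0$. The following fact is known (see
\cite{New,LS,Koz}). We include a proof for completeness.

\begin{lem}\label{lem:rad}
The Laplace transform of a radial well equals $\varphi(h\cdot h)$, where
$\varphi(s)=\varphi(0)\prod_j(1+s/s_j)$, $s_j>0$ and $\sum_j1/s_j<\infty$. For
each $s>0$, the polynomial $1+h\cdot h/s$ is stable.
\end{lem}
\proof Let $h=x+iy\in\Omega$, and suppose that $h\cdot h$ is real. Then
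$x_1y_1=-x_\perp\cdot y_\perp$, so $|y_1|\le\|x_\perp\|$. Hence
$h\cdot h=(x_1^2-\|y_\perp\|^2)+(\|x_\perp\|^2-y_1^2)>0$. This proves the last
assertion.

By rotation invariance, the transform has the form $\varphi(h\cdot h)$ with
$\varphi$ entire. It is bounded by $\exp(O(1+\|h\|^{4/3}))$, so $\varphi$ has
order less than one. By Hadamard's theorem, we only need to show that the zeros
of $\varphi$ are negative. For a sphere, this is the reality of the zeros of the
Bessel function $J_{n/2-1}$. In the quartic case, put $u=\sqrt{2c}\,w\cdot w$. As
the integer $k$ tends to infinity,
\[
\Big(1+\frac uk\Big)^{k^2}e^{-ku}=\exp\Big(-\int_0^u\frac{ks}{k+s}\,ds\Big)
\quad\text{decreases to}\quad e^{-c\|w\|^4}.
\]
So the density is a decreasing limit of functions $P(w)e^{-A\|w\|^2/2}$ with $P$
stable and $A>0$. The transform of such a function is a positive multiple of
$e^{h\cdot h/(2A)}P_{1/A}(h/A)$, which has no zero in $\Omega$ by Theorem
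\ref{thm:heat}. By dominated convergence and Hurwitz's theorem, neither has
$\varphi(h\cdot h)$. Now take $h=\zeta e_1$ with $\re\zeta>0$.
\endproof

We are ready to prove the Lee--Yang theorem.

\begin{thm}\label{thm:LY}
Let $n,N\ge1$ and $J_{ab}\ge0$. For $a=1,\ldots,N$, let $\sigma_a$ be a radial
well, and let $D_a$ be a real symmetric matrix having $e_1$ as an eigenvector for
its smallest eigenvalue. Then
\[
Z(h^1,\ldots,h^N)=\int\exp\Big(\sum_a\big(h^a\cdot w^a
-\tfrac12w^a\cdot D_aw^a\big)-\tfrac12\sum_{a<b}J_{ab}\|w^a-w^b\|^2\Big)
\prod_a\sigma_a(dw^a)
\]
has no zero in $\Omega^N$. Moreover, it is a locally uniform limit of polynomials
with no zero in $\Omega^N$.
\end{thm}
\proof We have $-\|w^a-w^b\|^2=\|w^a+w^b\|^2-2\|w^a\|^2-2\|w^b\|^2$. Also, if
$D_a$ has eigenvalues $\lambda_1\le\cdots\le\lambda_n$, then
\[
-D_a=-\lambda_nI+\sum_{d=1}^{n-1}(\lambda_{d+1}-\lambda_d)\Pi_d ,
\]
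where $\Pi_d$ projects onto the span of the first $d$ vectors of an orthonormal
eigenbasis starting with $e_1$. Absorb all multiples of $\|w^a\|^2$ into
$\sigma_a$, which remains a radial well. What is left of the quadratic weight is
a product of factors
\[
\exp\Big(\frac t2\Big\|\Pi_V\sum_{a\in S}w^a\Big\|^2\Big)
=\E\exp\Big(\sqrt t\,\xi\cdot\sum_{a\in S}w^a\Big).
\]
Here $t\ge0$, $S$ is a set of indices, $V$ is a subspace containing $e_1$ with
projector $\Pi_V$, and $\xi$ is a standard Gaussian vector in $V$. Therefore $Z$
arises from $\prod_a\varphi_a(h^a\cdot h^a)$ by finitely many operations of the
form ``add $\sqrt t\,\xi$ to every $h^a$ with $a\in S$, and average''.

Such an operation preserves the polynomials $F$ with no zero in $\Omega^N$. To
see this, fix a point of $\Omega^N$ and $\delta>0$ with
$h^a-\delta e_1\in\Omega$ for all $a$. Replace $h^a$ by $h^a-\delta e_1+z$ for
$a\in S$, where $z\in V+iV$. In an orthonormal basis of $V$ starting with $e_1$,
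this turns $F$ into a stable polynomial in $z$. Apply Theorem \ref{thm:heat} in
dimension $\dim V$, and evaluate at $z=\delta e_1$.

Finally, replace each $\varphi_a$ by its partial products from Lemma
\ref{lem:rad}. These give stable polynomials. For every $\varepsilon>0$, they are
bounded in modulus by
$\varphi_a(\|h\|^2)\le C_\varepsilon e^{\varepsilon\|h\|^2}$. By dominated
convergence, the averaged polynomials converge to $Z$ locally uniformly. Since
$Z(0)>0$, Hurwitz's theorem completes the proof.
\endproof

As usual, it follows that no phase transition occurs while the force has a
component along the easy axis.

\begin{cor}\label{cor:an}
Let $Z_N(\psi)=\int e^{-H_N/\tau}$ for any sequence of energies (\ref{GL}) with
fixed $\nu$, $D$ and $\tau$. If $N^{-1}\log Z_N(\psi)$ has a finite limit for
every $\psi\in\R^n$, then the limit is real analytic on $\{\psi_1\neq0\}$.
\end{cor}
\proof By Theorem \ref{thm:LY}, $Z_N^{1/N}$ has a holomorphic branch on the
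convex set $\Omega$ which is positive at real points. Dropping the couplings
shows that its modulus is at most $Z_1(\re\psi)$. The real points of $\Omega$
form a set of uniqueness, so the theorems of Vitali and Hurwitz give a zero-free
holomorphic limit on $\Omega$. The case $\psi_1<0$ follows by reflection.
\endproof

\section{Characterization of global minimizer}

We return to problem (\ref{G}). Put $b=\psi/\tau$, $\beta=\kappa/\tau$ and
\begin{equation}\label{K}
K(h)=\log\int\exp\Big(h\cdot w-c\|w\|^4-\frac12\sum_ja_jw_j^2\Big)dw ,
\end{equation}
where $c=1/(8\tau)$ and $a_j=(\alpha_j+\kappa-\nu)/\tau$. Let $\E_h$ denote
expectation under the normalized integrand. Its mean is $M(h)=\nabla K(h)$, and
its covariance is $C(h)=\nabla^2K(h)\succ0$. Since the integrand has full
support, $M$ is a diffeomorphism of $\R^n$ onto itself. The Gibbs variational
principle gives, up to an additive constant,
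\begin{equation}\label{Gb}
G(x)/\tau=K^*(x)-\frac\beta2\|x\|^2-b\cdot x ,
\end{equation}
where $K^*$ is the convex conjugate of $K$. This function is coercive because
$K(h)=O(1+\|h\|^{4/3})$. The arguments below apply to the right side of
(\ref{Gb}) with arbitrary $b\in\R^n$ and $\beta>0$.

From now on, $x$ and $h$ are linked by $x=M(h)$. The function $K$ is even in each
coordinate. Define
\[
\chi_j(h)=M_j(h)/h_j,\qquad \eta_j(x)=1/\chi_j(h)-\beta,
\]
with $\chi_j(h)=C_{jj}(h)$ when $h_j=0$. Each $\chi_j$ is continuous.
Conditioning on $|w_j|$ gives
\begin{equation}\label{chi}
0<\chi_j(h)=\E_h\frac{w_j\tanh(h_jw_j)}{h_j}<\E_hw_j^2\qquad(h_j\ne0).
\end{equation}
By (\ref{Gb}), $x$ is a critical point of $G$ if and only if
\begin{equation}\label{first}
h=\Phi(h):=b+\beta M(h),\qquad\text{equivalently,}\qquad
\eta_j(x)x_j=b_j\ \text{ for all }j.
\end{equation}
A local minimizer satisfies, in addition,
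\begin{equation}\label{sec}
\beta C(h)\preceq I .
\end{equation}
Thus $\tau\eta_j$ takes the place of the quantity
$\frac12\|w\|^2-\nu+\alpha_j$ in \cite{XSFX}.

The absence of zeros enters through the following inequality. It bounds the
variance in every direction by the response along the easy axis.

\begin{lem}\label{lem:cov}
For every $h\in\R^n$, we have $C(h)\preceq\chi_1(h)I$.
\end{lem}
\proof By symmetry and continuity, assume $h_1>0$. If $n=1$, add a variable on
which $K$ does not depend. Fix $\theta$ and let $e=e_1+i\theta$. The point
$h+ze+z'\bar e$ lies in $\Omega$ when $\re z,\re z'>-h_1/2$. By Theorem
\ref{thm:LY} with $N=1$ and Lemma \ref{lem:GL}, $\partial_eK$ is holomorphic on
$\Omega$ with a nonnegative real part. For $|\omega|=|\omega'|=1$, substitute
\[
z=\frac{h_1\omega\zeta}{1-\omega\zeta},\qquad
z'=\frac{h_1\omega'\zeta}{1-\omega'\zeta},\qquad|\zeta|<1 .
\]
We obtain a holomorphic function $f(\zeta)$ on the unit disc with $\re f\ge0$,
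so that $|f'(0)|\le2\re f(0)$ by the Schwarz lemma. The best choice of
$\omega,\omega'$ gives
\[
h_1\big(|C_{11}-C_{\theta\theta}+2iC_{1\theta}|+C_{11}+C_{\theta\theta}\big)
\le2M_1(h),
\]
where $C_{1\theta}=e_1\cdot C\theta$ and $C_{\theta\theta}=\theta\cdot C\theta$.
The bracket is twice the largest eigenvalue of the restriction of $C(h)$ to the
plane of $e_1$ and $\theta$. Every real vector lies in such a plane.
\endproof

Equip $U=\{h\in\R^n:h_1>0\}$ with the hyperbolic metric $\|dh\|/h_1$. Its
distance satisfies $\cosh d(h,h')=1+\|h-h'\|^2/(2h_1h_1')$. Lemma \ref{lem:cov}
says that $M:U\to U$ does not increase lengths. Hence
\begin{equation}\label{two}
\|M(h)-M(h')\|^2\le\chi_1(h)\chi_1(h')\|h-h'\|^2\qquad(h_1,h_1'\ge0),
\end{equation}
where the boundary case follows by continuity. If $b_1>0$, then $\Phi$ maps $U$
into itself, and its derivative at $h$ has hyperbolic norm
\begin{equation}\label{contr}
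\frac{\beta\|C(h)\|h_1}{b_1+\beta M_1(h)}
\le\frac{\beta M_1(h)}{b_1+\beta M_1(h)}<1 .
\end{equation}
This contraction property leads to a complete description of the equilibrium
phases.

\begin{thm}\label{thm:glob}
Let $\tau,\kappa>0$, and let $k$ be the multiplicity of $\alpha_1$.
\begin{itemize}
\item[(i)] A point $x$ is a global minimizer of (\ref{G}) if and only if
$\nabla G(x)=0$ and $\eta_1(x)\ge0$.
\item[(ii)] If $(\psi_1,\ldots,\psi_k)\neq0$, the global minimizer is unique. If
$\psi_1\ne0$, it is the only critical point with $\psi_1x_1\ge0$.
\item[(iii)] If $(\psi_1,\ldots,\psi_k)=0$, the set of global minimizers is
$\{(y,\bar x):y\in\R^k,\ \|y\|=r\}$ for some $r\ge0$ and $\bar x\in\R^{n-k}$.
\end{itemize}
\end{thm}
\proof (ii) After an orthogonal change of the first $k$ coordinates, assume
$b_1>0$; if $\psi_1\ne0$, a reflection suffices. Reflecting $x_1$ in (\ref{Gb})
shows that a global minimizer has $x_1\ge0$. A critical point with $x_1\ge0$ has
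$h_1=b_1+\beta x_1>0$. By (\ref{contr}), $\Phi$ strictly decreases the distance
between distinct points of $U$, so it has at most one fixed point there.

(i) Let $x$ be a global minimizer. If $x_1\neq0$, then
$\eta_1(x)x_1^2=b_1x_1\ge0$. If $x_1=0$, then $h_1=0$, and (\ref{sec}) gives
$\beta\chi_1(h)\le1$. In both cases $\eta_1(x)\ge0$.

Conversely, let $x=M(h)$ be critical with $\beta\chi_1(h)\le1$. Choose
$h^l\to h$ with $h_1^l\neq0$, and $\beta_l\to\beta$ with
$0<\beta_l\chi_1(h^l)<1$. Put $b^l=h^l-\beta_lM(h^l)$. Then $b^l\to b$ and
$b_1^lM_1(h^l)>0$. By (ii), $M(h^l)$ minimizes the right side of (\ref{Gb}) with
the data $(b^l,\beta_l)$ and the same $K$. Letting $l\to\infty$ shows that $x$ is
a global minimizer.

(iii) The function $G$ is invariant under orthogonal maps of the first $k$
coordinates. Suppose that its global minimizers contain two different orbits. By
(i), $\Phi$ then has distinct fixed points $p$ and $p'$ at which
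$\beta\chi_1\le1$, with nonnegative first coordinates and with coordinates
$2,\ldots,k$ equal to zero. For $h\in U$, we have $\Phi_1(h)=\beta\chi_1(h)h_1$,
so (\ref{two}) gives
\[
\frac{\|\Phi(h)-p\|^2}{\Phi_1(h)}\le\frac{\|h-p\|^2}{h_1},
\]
and likewise for $p'$. The sublevel sets of the right side are hyperbolic balls
centered at $p$ if $p_1>0$, and horoballs at $p$ if $p_1=0$. If $h$ lies on the
open geodesic arc between $p$ and $p'$, the two such sets having $h$ on their
boundaries meet only at $h$. Hence $\Phi$ fixes this arc pointwise. By
analyticity, it fixes the whole Euclidean line or circle containing the arc.

By (\ref{first}), we obtain a line or a circle of critical points
$x=(h-b)/\beta$, on which $G$ is constant. Coercivity excludes a line. So there
is a circle of critical points
\[
x=x^0+R(\sin\phi\,e_1+\cos\phi\,\theta),\qquad R>0,\quad x_1^0=0,
\]
where $\theta$ is supported on the coordinates $j>k$. Differentiating
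$h=b+\beta M(h)$ along it and taking the first component, we get
\begin{equation}\label{row}
C_{11}\cos\phi-C_{1\theta}\sin\phi=\beta^{-1}\cos\phi .
\end{equation}
On the other hand, applying $w_1\partial_{w_j}-w_j\partial_{w_1}$ to the
integrand of (\ref{K}) and integrating gives
\[
(a_j-a_1)\E_h[w_1w_j]=x_1h_j-x_jh_1=x_1b_j .
\]
As $a_j>a_1$ for $j>k$, it follows that $C_{1\theta}=x_1(\gamma-x\cdot\theta)$
for a constant $\gamma$. Taking $\phi=\pi/2$ in (\ref{row}) shows that
$\gamma=x^0\cdot\theta$, so $C_{1\theta}=-R^2\sin\phi\cos\phi$. For
$0<\phi<\pi/2$, equation (\ref{row}) now reads $C_{11}+x_1^2=1/\beta$. Since
$h_1=\beta x_1>0$, this says that $\E_hw_1^2=\chi_1(h)$, contradicting
(\ref{chi}).
\endproof

These are the same alternatives that \cite{XSFX} found for $g$. In particular,
if $\alpha_1<\alpha_2$, no choice of force, coupling and temperature makes three
equilibrium phases coexist.

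\section{Characterization of local non-global minimizer}

Our first lemma corresponds to Lemma 2 of \cite{XSFX}. It shows that only
$\eta_1$ can be negative at a local minimizer.

\begin{lem}\label{lem:eta}
Let $x$ be a local minimizer of (\ref{G}) and $j\ge2$. Then $\eta_j(x)\ge0$. The
inequality is strict if $\alpha_j>\alpha_1$ and $x_j\ne0$.
\end{lem}
\proof If $h_j=0$, then $x_j=0$ and the claim follows from (\ref{sec}). Let
$h_j\ne0$. Write $\exp((a_j-a_1)w_1^2/2)=\E\exp(\xi w_1)$, where $\xi$ is a
centered Gaussian variable of variance $a_j-a_1$. Condition on $\xi$, on the
length $r$ of $v=(w_1,w_j)$, and on the remaining coordinates. This represents
the law of $v$ under $\E_h$ as a mixture of laws on circles, with densities
proportional to $e^{y\cdot v}$, where $y=(h_1+\xi,h_j)\ne0$.

For one such law, let $\phi$ be the angle between $v$ and $y$, and put
$s=r^2\E\sin^2\phi$. Integration by parts shows that the mean is $sy$. The
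second moment matrix is $sI+s'yy^T$, and $s'>0$ because $\E\cos2\phi>0$.
Averaging over the mixture gives $\chi_j(h)=\E s$. Let $u$ be a unit vector in
this coordinate plane which is orthogonal to $(x_1,x_j)$. By (\ref{sec}),
\[
1/\beta\ge u\cdot C(h)u=\E_h(u\cdot v)^2
=\chi_j(h)+\E[s'(u\cdot y)^2]\ge\chi_j(h).
\]
If $a_j>a_1$, then $y$ has a density on a line that misses the origin. So
$u\cdot y\neq0$ almost surely, and the last inequality is strict.
\endproof

\begin{thm}\label{thm:loc}
If $\alpha_1=\alpha_2$ or $\psi_1=0$, every local minimizer of (\ref{G}) is
global. Otherwise, a local minimizer $x$ is non-global if and only if
$\psi_1x_1<0$, and every local minimizer satisfies
${\rm sign}(x_j)={\rm sign}(\psi_j)$ for $j\ge2$, where ${\rm sign}(0)=0$.
\end{thm}
\proof Let $x$ be a local non-global minimizer. Theorem \ref{thm:glob} gives
$\eta_1(x)<0$, and then (\ref{sec}) gives $x_1\ne0$. Hence
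$b_1x_1=\eta_1(x)x_1^2<0$. If $\alpha_1=\alpha_2$, then $K$ depends on
$(h_1,h_2)$ only through $h_1^2+h_2^2$. So $\eta_1=\eta_2$, which contradicts
Lemma \ref{lem:eta}. We have already seen that a global minimizer has
$\psi_1x_1\ge0$. The last assertion follows from $\eta_j(x)x_j=b_j$ and Lemma
\ref{lem:eta}.
\endproof

When $\psi=\psi_1e_1$, this reduces the count to an equation in one variable. The
next lemma, a GHS inequality along the easy axis, makes that equation convex. The
link between such inequalities and parabolic equations goes back to Ellis and
Newman \cite{EN}.

\begin{lem}\label{lem:GHS}
For $c>0$ and $a_1\le\cdots\le a_n$ in (\ref{K}), the function $k_a(r)=K(re_1)$
satisfies $k_a'''(r)\le0$ for $r\ge0$.
\end{lem}
\proof We first record a maximum principle. Let $k(r,t)$ be smooth on
$\R\times[0,t_0]$ and even in $r$. Suppose that, for some $d\ge1$ and
$\Lambda,\ell\ge0$ and all $r>0$,
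\begin{gather}
\partial_tk=\tfrac12\Big(k''+\frac{d-1}{r}k'+k'^2\Big),\label{pde}\\
rk''\le k',\qquad k''\le\Lambda,\qquad|k'''|\le\Lambda(1+r^2)^\ell .\label{hyp}
\end{gather}
We claim that if $p=k'''$ is nonpositive for $r\ge0$ at $t=0$, it remains so.
Differentiating (\ref{pde}) three times gives
\[
\partial_tp=\frac{p''}2+\Big(\frac{d-1}{2r}+k'\Big)p'
+\Big(3k''-\frac{3(d-1)}{2r^2}\Big)p+\frac{3(d-1)}{r^4}(rk''-k').
\]
The last term is nonpositive, and $k'\le\Lambda r$. For large $B$, the function
$W=e^{Bt}(1+r^2)^{\ell+1}$ satisfies
$\partial_tW>W''/2+(\frac{d-1}{2r}+\Lambda r)W'+3\Lambda W$. For
$\varepsilon>0$, the difference $p-\varepsilon W$ is negative at $t=0$, at $r=0$
and for large $r$. At a first zero, these relations would force its time
derivative to be negative, which is impossible. Letting $\varepsilon\to0$ proves
the claim. We also note that $rk_a''\le k_a'$ for $r\ge0$, by Lemma
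\ref{lem:cov}.

\emph{Step 1: $a=(A,\ldots,A)$ with $A>0$.} Define $k$ by
$e^{k(\|x\|,t)}=\E\exp(-c\|x+\sqrt t\,\xi\|^4)$ for $0\le t\le1/A$, where $\xi$
is standard Gaussian in $\R^n$. It solves (\ref{pde}) with $d=n$, and
$k'''(r,0)=-24cr$. For $t>0$, up to a function of $t$,
\begin{equation}\label{resc}
k(r,t)=k_{(1/t,\ldots,1/t)}(r/t)-r^2/(2t).
\end{equation}
Hence $rk''\le k'$. Also $k''\le0$, because convolution preserves log-concavity.
Finally, $k'''$ is a fixed polynomial in the moments of the density proportional
to $\exp(-c\|w\|^4-\|w-re_1\|^2/(2t))$. Since $e^{-c\|w\|^4}$ decreases with
$\|w\|$, the moments of $\|w\|$ are at most those of $\|re_1+\sqrt t\,\xi\|$.
Thus (\ref{hyp}) holds. The claim and (\ref{resc}) at $t=1/A$ give the result.

\emph{Step 2: general $a$.} By Theorem \ref{thm:LY} and Hadamard's theorem,
$k_a(r)=k_a(0)+\sum_j\log(1+r^2/s_j)$ with $s_j>0$ and $\sum_j2/s_j=k_a''(0)$.
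Therefore $k_a''\le k_a''(0)$ and $|k_a'''|\le4(k_a''(0)/2)^{3/2}$. So
(\ref{hyp}) holds uniformly on compact sets of ordered vectors $a$. If
$a_1=\cdots=a_d$ and these $d$ numbers are all lowered by $t$, then $e^K$ is
radial in $(h_1,\ldots,h_d)$ and solves the heat equation in these variables.
Hence $k_a$ solves (\ref{pde}). Starting from Step 1 with $A>\max\{a_n,0\}$, we
reach the given $a$ by such moves with $d=n,n-1,\ldots,1$.
\endproof

\begin{thm}\label{thm:two}
If $\psi$ is a multiple of $e_1$, problem (\ref{G}) has at most one local
non-global minimizer. Consequently, if $\alpha_1<\alpha_2$ and $\psi$ is parallel
or orthogonal to $e_1$, then $G$ has at most two local minimizers for all
$\tau,\kappa>0$.
\end{thm}
\proof By Theorem \ref{thm:loc} and symmetry, we may assume $\alpha_1<\alpha_2$
and $\psi_1>0$. A local non-global minimizer then has $h=-re_1$ with $r>0$. By
(\ref{first}) and (\ref{sec}), the secular function
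\[
f(r)=r+b_1-\beta k_a'(r)
\]
satisfies $f(r)=0$ and $f'(r)\ge0$. By Lemma \ref{lem:GHS}, $f$ is convex on
$(0,\infty)$. It is analytic. It is not affine, because $k_a''>0$ and
$k_a(r)=O(1+r^{4/3})$. So $f$ is strictly convex and has at most one root with a
nonnegative derivative. The second assertion follows from the first and Theorems
\ref{thm:glob} and \ref{thm:loc}.
\endproof

\section{Computational algorithm}

Although $G$ need not be convex, the contraction (\ref{contr}) lets a simple
iteration find its global minimizer in case (ii) of Theorem \ref{thm:glob}. Each
step needs one evaluation of the mean $M$, whose cost we do not analyze.

\begin{algo}\label{alg}
(finding the global minimizer when $(\psi_1,\ldots,\psi_k)\ne0$)
\begin{itemize}
\item[Step 1:] Change the first $k$ coordinates orthogonally so that $\psi_1>0$.
Set $h^0=\psi/\tau$.
\item[Step 2:] For $l=0,1,\ldots$, set $x^l=M(h^l)$ and
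$h^{l+1}=(\psi+\kappa x^l)/\tau$.
\end{itemize}
\end{algo}

\begin{cor}
Let $x^*=M(h^*)$ be the global minimizer and $d_0=d(h^0,h^*)$. The iterates of
Algorithm \ref{alg} satisfy
\[
d(x^l,x^*)\le
\left(\frac{\kappa x_1^*e^{d_0}}{\psi_1+\kappa x_1^*e^{d_0}}\right)^{l}d_0 .
\]
\end{cor}
\proof The map $M$ does not increase $d$, and $|\log(x_1/x_1^*)|\le d(x,x^*)$.
Hence $M_1\le x_1^*e^{d_0}$ on the hyperbolic ball of radius $d_0$ about $h^*$.
Integrate (\ref{contr}) along the geodesics from $h^*$ in this ball, iterate, and
apply $M$.
\endproof

\begin{exam}
(Example 2 of \cite{XSFX}.) Let $n=2$, $\nu=27.9994$,
$D={\rm Diag}(-1.9960,\,202.0700)$ and $\psi=(-22.0487,\,-502.0209)^T$.
\end{exam}
For all $\tau,\kappa>0$, there is exactly one equilibrium phase. Both of its
coordinates are negative, and Algorithm \ref{alg} converges to it. Any metastable
phase has $x_1>0$ and $x_2<0$. These are the signs of the two minimizers of $g$
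computed in \cite{XSFX}. The force is oblique, so Theorem \ref{thm:two} does not
apply.

\begin{exam}
(Unforced wells, including the Mexican hat.) Let $\psi=0$, with $n$, $\nu$ and
$D$ arbitrary.
\end{exam}
The origin is a critical point. If $\kappa\,\E_0w_1^2\le\tau$, Theorems
\ref{thm:glob} and \ref{thm:loc} show that it is the only local minimizer.
Otherwise, by the same theorems and Lemma \ref{lem:eta}, the local minimizers
form one sphere of positive radius in the lowest eigenspace of $D$, and all of
them are global. This sphere is a pair of points when $\alpha_1<\alpha_2$.

\section{Conclusions}

We have shown that the global optimality condition for the double well potential,
the structure of its optimal set, and the sign rule for its local non-global
minimizers all extend to the mean-field free energy at every temperature. The
first of these rests on the fact that the heat operator preserves stability in the
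Lorentz tube, which also gives the Lee--Yang theorem for the coupled energy
(\ref{GL}) with any number of components. Uniqueness of the metastable phase has
been proved for forces along the easy axis. We expect it for oblique forces as
well, but have no proof.

\end{document}
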